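# Birth of the First Cluster in Causal Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karagodin, Polyanskiy and Rigollet proved that causal self-attention with identity value matrix eventually brings every token to the first one. We ask whether, in a long context, the first cluster to appear is also located there. For $n$ independent uniform tokens and inverse temperature $\beta$ below a universal constant, it is not. Symmetry breaks at depth $(\log n+\frac32\log\log n)/(4\lambda)+O(1)$, whereas full attention needs depth $(\log n)/(2\lambda)$. We identify the random $O(1)$ term and the direction selected. This direction is that of an explicit weighted sum of the tokens at positions $\exp(\Theta(\sqrt{\log n}))$, and it is asymptotically independent of the first token and of all Rényi centers. The transition follows a Fisher–KPP travelling wave, exactly at $\beta=0$ and otherwise up to an error that vanishes with $\beta$. At every temperature, the mask at least halves the symmetry-breaking depth for infinitely many context lengths.

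## 1 Introduction

The layers of a Transformer can be modeled as a flow of interacting particles on a sphere, with depth playing the role of time [8]. Karagodin, Polyanskiy and Rigollet [10] added the causal mask to this model. For $V=I_d$ they showed that all tokens converge to the initial position of the first one. They also proposed that intermediate clusters are nucleated by a few well-separated early tokens, the Rényi centers.

Both statements give the leading role to the start of the prompt. In a long isotropic context, however, a late token sees an almost uniform cloud of predecessors and barely moves. Some fluctuation must be amplified before the bulk of the context can cluster. Which tokens supply this fluctuation, and when and where does the cluster appear?

**Our contributions.** Theorem 4.1 answers these questions in every dimension for $\beta\le\beta_0$, where $\beta_0>0$ is universal. One asymptotically Gaussian linear statistic $G_n$ of the input determines both the direction of symmetry breaking and its depth, including the term of order one. The statistic gives vanishing weight to the first $\exp(o(\sqrt{\log n}))$ tokens. For small $\beta$, almost the whole context therefore gathers at a point unrelated to its final destination (Corollary 4.2). Theorem 5.1 compares masked and full attention at arbitrary temperature. Section 6 lists what remains unproved.

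**Related work.** Bruno, Pasqualotto and Agazzi [3] described how unnormalized full attention leaves the uniform measure. There the fastest harmonic of the initial empirical measure grows exponentially from size $n^{-1/2}$, and all tokens contribute equally to it. For causal attention, the recent papers [12, 15] concern final configurations for general value matrices. Propagation of chaos for sequential interactions is studied in [4].

The closest work is that of Duerinckx, Geshkovski and Rossi [5]. For a causal model on the circle, they obtain the mean-field limit and the $O(1/n)$ correlations, with errors that grow exponentially in depth. They solve the linearized equation by reducing it to a Goursat problem, and the Bessel kernel used below is essentially theirs. We follow the particle system through the nonlinear transition. The nonlinearity changes both the coefficient of $\log\log n$ and the weights that determine the direction.

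Logarithmic delays of Fisher–KPP fronts go back to Bramson [2]. We borrow from [6, 9] the idea that the saturated region acts as an absorbing boundary. For positive data comparable to $x^ke^{-x}$ with $k>-2$, the delay is $\frac{1-k}{2}\log t$ [1]. Our delay corresponds to $k=-1/2$. These results do not apply directly, since our data are random and vector-valued, and our system has no comparison principle.

## 2 Causal attention

Let $d\ge2$ and $\beta\ge0$, and let $\sigma$ be the uniform measure on $\mathbb S^{d-1}$. We take $Q=K=V=I_d$ in the model of [10]:

$$\dot x_k=\mathbf P_{x_k}\Big(\frac1{Z_k}\sum_{j\le k}e^{\beta\langle x_k,x_j\rangle}x_j\Big),\qquad Z_k=\sum_{j\le k}e^{\beta\langle x_k,x_j\rangle},\tag{CSA}$$

where $\mathbf P_xy=y-\langle x,y\rangle x$. The initial positions $X_k=x_k(0)$ are independent with law $\sigma$. By causality, a single infinite sequence describes all context lengths. We write $\mu_n(t)$ and $\bar x_n(t)$ for the empirical measure and the mean of the first $n$ tokens, and $W_1$ for the Wasserstein distance. *Full attention* is the system in which both sums run over $j\le n$.

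Linearizing around $\sigma$, spherical harmonics of degree $j\ge1$ have rate

$$\lambda_j=\frac{j(j+d-2)\,I_{j+d/2-1}(\beta)}{\beta\,I_{d/2-1}(\beta)},\qquad \lambda:=\max_{j\ge1}\lambda_j .$$

Here $I_\nu$ is the modified Bessel function. For small $\beta$ we have $\lambda=\lambda_1$. At $\beta=0$ this rate is $\lambda_\circ:=1-1/d$.

A heuristic computation gives the leading order. In the linear regime, the sum of the first $n$ tokens solves $\partial_t\partial_x\Sigma=\lambda\Sigma$ with $x=\log n$. The influence of one early token is then $I_0(2\sqrt{\lambda t\log n})$, which reaches $n$ at $t\approx(\log n)/(4\lambda)$. Thus order should invade the context as a front in the logarithm of the position.

## 3 Single token dynamics

Given its predecessors, a token is a uniform point moving in a prescribed field. At $\beta=0$ this field has the form $\mathbf P_yu(t)$, whose flow consists of Möbius maps [11, 14]. Define

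$$F(\varrho)=\mathbb E\tanh(\varrho+R),$$

where $R$ has density proportional to $\cosh^{1-d}$ on $\mathbb R$.

**Lemma 1.** *On $[0,\infty)$, the function $F$ is concave and increases from $0$ to $1$, with $F'(0)=\lambda_\circ$. Let $\dot y=\mathbf P_yu(t)$, with $u$ continuous and $y(0)\sim\sigma$, and put $D=\int_0^t|u|$. Then*

$$|\mathbb Ey(t)|\le F(D),\qquad \Big|\mathbb Ey(t)-\lambda_\circ\int_0^tu\Big|\le\lambda_\circ D-F(D).$$

The proof is in Section A.1. Adding the two bounds cancels the nonlinear term. For any unit vector $\mathbf e$,

$$|\mathbb Ey|-\langle\mathbb Ey,\mathbf e\rangle\le\lambda_\circ\int_0^t\big(|u|-\langle u,\mathbf e\rangle\big).$$

Misalignment with $\mathbf e$ is therefore a subsolution of the linear equation. This will replace the missing comparison principle.

The same function gives the shape of the front. Put $f(y)=2F(y/(2\lambda_\circ))$.

**Lemma 2.** *The equation $Y''+2Y'+f(Y)=0$ has a positive solution on $\mathbb R$ with $Y(+\infty)=0$ such that $U=-Y'$ decreases from $1$ to $0$ and $U(\zeta)\sim\zeta e^{-\zeta}$ as $\zeta\to+\infty$.*

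See Section A.2 for the construction.

## 4 First cluster

Define

$$G_n=\frac1{(4\pi\log^3n)^{1/4}}\sum_{k\le n}\frac{\log k}{\sqrt k}\exp\Big(-\frac{\log^2k}{8\log n}\Big)X_k,$$

$$\mathbf e_n=\frac{G_n}{|G_n|},\qquad t_n=\frac1{4\lambda}\log\frac{\sqrt\pi\,n\log^{3/2}n}{|G_n|^2}.$$

The largest weight in $G_n$ tends to zero and the squared weights sum to $1+o(1)$. Hence $G_n$ converges in law to $G\sim N(0,I_d/d)$.

**Theorem 4.1.** *There are universal constants $\beta_0,C>0$ and a universal function $\omega$, with $\omega(\beta)\to\omega(0)=0$ as $\beta\to0$, such that the following holds. Fix $d\ge2$ and $0\le\beta\le\beta_0$, and write $\zeta=2\lambda(t_n-t)$. With probability tending to one as $n\to\infty$:*

*(i) Uniformly for $0\le t\le t_n$,*

$$\big|\bar x_n(t)-\zeta e^{-\zeta}\mathbf e_n\big|\le Ce^{-\zeta}+o(1),\qquad W_1(\mu_n(t),\sigma)\le Ce^{-\zeta/2}+o(1).$$

*(ii) Uniformly for $\zeta$ in any fixed bounded interval,*

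$$\big|\bar x_n(t)-U(\zeta)\mathbf e_n\big|^2\le\omega(\beta)e^{-\zeta}+o(1).$$

**Corollary 4.2.** *Under the same assumptions:*

1. *(When.) Let $\tau_n(\varepsilon)$ be the first time at which $|\bar x_n|\ge\varepsilon$. As $n\to\infty$ and then $\varepsilon\to0$,*
$$4\lambda\tau_n(\varepsilon)-\log n-\tfrac32\log\log n+2\log\big(\tfrac1\varepsilon\log\tfrac1\varepsilon\big)\ \Longrightarrow\ \log\frac{\sqrt\pi}{|G|^2},$$
*and $\varepsilon^{-1}\bar x_n(\tau_n(\varepsilon))-\mathbf e_n\to0$ in probability.*

2. *(Where.) The direction $\mathbf e_n$ is uniform. It is asymptotically independent of the first $\exp(o(\sqrt{\log n}))$ tokens, and of the Rényi centers for any fixed separation. For $\rho>0$, the pair $(G_n,G_{\lfloor n^\rho\rfloor})$ has a Gaussian limit with correlation $(2\sqrt\rho/(1+\rho))^{3/2}$.*

3. *(Collapse.) For every $\eta>0$ there is $s$ such that, for all sufficiently small $\beta$,*
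$$\mathbb P\Big(\frac1n\sum_{k\le n}|x_k(t_n+s)-\mathbf e_n|^2\le\eta\Big)\to1.$$

Both results are proved in Section C.1. The mechanism is as follows. At log-position $x$, the initial noise has size $e^{-x/2}$, which is exactly the critical decay rate of the front. Noise from a whole diffusive window $x=O(\sqrt{\log n})$ therefore contributes. The earliest tokens saturate first and act as an absorbing wall. This produces the factor $\log k$ in $G_n$, and it raises the coefficient of $\log\log n$ from the linear prediction $1/2$ to $3/2$.

## 5 Arbitrary temperature

For large $\beta$ we cannot control the saturated region. Our argument still applies if one assumes, for contradiction, that the context stays nearly uniform for too long.

**Theorem 5.1.** *Let $d\ge2$ and $\beta\ge0$ be arbitrary.*

*(i) Under full attention, for any $s_n\to\infty$, the supremum of $W_1(\mu_n(t),\sigma)$ over $0\le t\le\frac{\log n}{2\lambda}-s_n$ tends to zero in probability.*

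*(ii) Under (CSA), there is $\varepsilon=\varepsilon(\beta,d)>0$ such that almost surely, for infinitely many $n$,*

$$W_1(\mu_n(t),\sigma)\ge\varepsilon\quad\text{for some } t\le\frac{\log n+2\log\log n}{4\lambda}.$$

The proof is in Section C.2.

## 6 Limitations

The sharp law is proved only for $\beta\le\beta_0$, and we do not compute $\beta_0$. It does not cover the large values of $\beta$ for which the Rényi picture was proposed. In that range, Theorem 5.1(ii) is one-sided and holds along a subsequence, and we do not know whether nonlinear effects make the front faster.

The onset depth and direction are identified exactly for all $\beta\le\beta_0$, but the full profile is identified exactly only at $\beta=0$. Our error terms decay very slowly in $n$. Finally, we use isotropic independent inputs and identity weights.

## A Supplementary material

### A.1 Proof of Lemma 1

The function $F'(\varrho)=\mathbb E\cosh^{-2}(\varrho+R)$ is a convolution of two even log-concave functions. It is therefore non-increasing on $[0,\infty)$. Since $\tanh R$ is distributed as one coordinate of a uniform point, $F(0)=0$ and $F'(0)=1-1/d$.

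Write $y=p/p_0$, where $\dot p_0=\langle u,p\rangle$, $\dot p=p_0u$ and $(p_0,p)(0)=(1,y(0))$. The fundamental matrix of this linear system lies in $SO^+(1,d)$ and has norm at most $e^D$. By polar decomposition, it is a rotation followed by a boost of rapidity $\varrho\le D$ along some unit vector $\mathbf a$.

Thus the law of $y(t)$ is symmetric about $\mathbf a$, and $\langle y(t),\mathbf a\rangle$ has the law of $\tanh(\varrho+R)$. This gives $|\mathbb Ey|=F(\varrho)\le F(D)$.

The traceless matrix $\mathbb Eyy^\top-I_d/d$ has eigenvalue $\lambda_\circ-F'(\varrho)$ on $\mathbf a$ and is scalar on $\mathbf a^\perp$. Its norm is therefore at most $\lambda_\circ-F'(D)$. Since $\frac d{dt}\mathbb Ey=(I_d-\mathbb Eyy^\top)u$,

$$\Big|\frac d{dt}\mathbb Ey-\lambda_\circ u\Big|\le(\lambda_\circ-F'(D))\dot D.$$

Integration gives the second bound. ∎

### A.2 Proof of Lemma 2

The function $f$ is concave on $[0,\infty)$, with $f'(0)=1$ and $f(\infty)=2$. Consider the system $Y'=-U$, $U'=f(Y)-2U$. Checking its three boundary curves shows that the region

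$$\{Y>0,\ f(Y)/2\le U\le\min(Y,1)\}$$

is forward invariant. In this region $U'\le0$ and $Y$ decreases to zero.

Start at $(j,1)$, shift the orbit so that $Y(0)=1$, and let $j\to\infty$ along a subsequence. This yields an entire orbit in the region with $Y(-\infty)=\infty$, and hence $U(-\infty)=1$.

The linearization at the origin has the double eigenvalue $-1$, so $Y=O(e^{-3\zeta/4})$ at $+\infty$. Hence $(e^\zeta Y)''=e^\zeta(Y-f(Y))$ is nonnegative, integrable and not identically zero. It follows that $(e^\zeta Y)'=e^\zeta(Y-U)$ increases from $0$ to a finite positive limit. A translation makes this limit $1$, and then $e^\zeta Y\sim e^\zeta U\sim\zeta$. ∎

Since $U$ is bounded, it also satisfies

$$U(\zeta)=\int_0^\infty e^{-2p}f(Y(\zeta-p))\,dp,\qquad Y(\zeta)=\int_\zeta^\infty U.\tag{A.1}$$

### A.3 From tokens to integral inequalities

In this subsection, constants may depend on $\beta$ and $d$. They are universal for small $\beta$.

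**Feature map.** The expansion in spherical harmonics gives a smooth map $\psi=(\psi_j)_{j\ge1}$ from the sphere into a Hilbert space, with $\int\psi\,d\sigma=0$, such that

$$e^{\beta\langle x,y\rangle}=Z_0\big(1+\beta\langle\psi(x),\psi(y)\rangle\big),\qquad Z_0=\int e^{\beta\langle x,y\rangle}d\sigma(y).$$

Here $\psi_j$ is a multiple of an orthonormal basis of harmonics of degree $j$, and $\psi_1(x)=\sqrt{c_1}\,x$. For $\beta=0$ take $\psi(x)=x$.

Let $B(x)=D\psi(x)D\psi(x)^*$, where $D\psi$ is the tangential differential. By the Funk–Hecke formula and integration by parts, $\mathcal L=\int B\,d\sigma$ acts as $\lambda_j$ on the $j$-th block. Let $\Pi$ be the projection onto its top eigenspace, which is finite-dimensional. On the complement, $\mathcal L$ has norm $\theta\lambda$ with $\theta<1$.

For small $\beta$, we have $Z_0,c_1=1+O(\beta^2)$ uniformly in $d$. The remainder $\chi=(\psi_j)_{j\ge2}$ satisfies $\langle\chi(x),\chi(y)\rangle=k_\beta(\langle x,y\rangle)$, where

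$$k_\beta(s)=(e^{\beta s}/Z_0-1)/\beta-c_1s$$

is $O(\beta)$ in $C^4[-1,1]$. Differentiating along great circles gives $\|\chi\|_{C^2}=O(\sqrt\beta)$. In particular, $\lambda_j=O(\beta)$ for $j\ge2$. So $\Pi$ projects onto the first block, and $\lambda=c_1\lambda_\circ$.

**One token.** With $\Psi_k=\frac1k\sum_{j<k}\psi(x_j)$, equation (CSA) reads

$$\dot x_k=\frac{D\psi(x_k)^*\Psi_k}{1+\beta\langle\psi(x_k),\Psi_k\rangle+\beta|\psi|^2/k}.$$

The denominator is at least $e^{-2\beta}$. Let $\mathbb E_k$ denote expectation given $X_1,\dots,X_{k-1}$, and put

$$z_k=\mathbb E_k\psi(x_k),\qquad D_k=\int_0^t|\Psi_k|,\qquad q_k=D_k^{3/2}+\int_0^t|\Psi_k|^{3/2}.$$

Then $\dot z_k=\mathbb E_k[B(x_k)]\Psi_k+O(\beta|\Psi_k|^2+1/k)$. Also $|x_k-X_k|\le C\min(1,D_k)\le CD_k^{1/2}$. Since $B$ is Lipschitz and $\mathbb E_kB(X_k)=\mathcal L$,

$$z_k=\mathcal L\int_0^t\Psi_k+O(q_k+t/k).\tag{A.2}$$

For small $\beta$ we can say more. All blocks of $B$ except the first diagonal block $c_1\mathbf P_x$ have Lipschitz norm $O(\sqrt\beta)$. So the error in the $(I-\Pi)$ component of (A.2) is $O(\sqrt\beta q_k+t/k)$, and

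$$\Pi\dot z_k=c_1\mathbb E_k[\mathbf P_{x_k}]\Pi\Psi_k+O(\sqrt\beta\,\dot q_k+1/k).$$

Let $y_k$ solve $\dot y_k=\mathbf P_{y_k}(\sqrt{c_1}\Pi\Psi_k)$ with $y_k(0)=X_k$. The fields driving $x_k$ and $y_k$ differ by $O(\sqrt\beta|\Psi_k|)$. Grönwall's inequality gives

$$|x_k-y_k|\le\min\big(2,\,C\sqrt\beta D_ke^{CD_k}\big)\le\gamma(\beta)D_k^{1/2}.$$

Here $\gamma(\beta)\ge\sqrt\beta$ is a universal function with $\gamma(\beta)\to\gamma(0)=0$. Consequently,

$$\Pi z_k=\sqrt{c_1}\,\mathbb E_ky_k+O(\gamma(\beta)q_k+t/k).\tag{A.3}$$

**Continuous variables.** For $a,b\ge0$, set $n(a)=\lfloor e^{2a}\rfloor$, $t=b/(2\lambda)$ and $\xi=a-b$. For a scale $\alpha>0$, define

$$\Psi(a,b)=e^{-2a}\sum_{k\le n(a)}\psi(x_k(t)),\qquad m=\alpha\Pi\Psi,\qquad r=\alpha(I-\Pi)\Psi,\qquad w=|m|+|r|.$$

We use two normalizations, in each of which the constant in $\gamma$ is taken large enough.

- **Case I.** $\beta$ is small, $\alpha=c_1^{-1/2}$ and $\gamma=C\gamma(\beta)$. Then $m(\frac12\log n,b)=\bar x_n(t)$, $|m|\le1$ and $w\le2$.
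- **Case II.** $\beta$ is arbitrary, $\alpha$ is large and $\gamma=C(\beta,d)\alpha^{-1/2}\le1$.

Introduce the operators

$$\mathcal Au=\int_0^ae^{-2p}u(a-p,b)\,dp,\qquad\mathcal Ju=\int_0^bu(a,b-q)\,dq,\qquad\mathcal K=\mathcal A\mathcal J,$$

and the nonlinear error $\mathcal N=\mathcal A\big[(\mathcal Jw)^{3/2}+\mathcal J(w^{3/2})\big]$. Let $T\to\infty$, and write $\Lambda=\log T$ and $\Omega=[0,2T]^2$.

**Lemma 3.** *In both cases there is $C_1=C_1(\beta,d,\alpha)$ such that, with probability $1-o(1)$, everywhere on $\Omega$,*

$$w\le\mathcal Kw+\gamma\mathcal N+\nu,\qquad|r|\le\theta\mathcal K|r|+\gamma\mathcal N+\nu,\qquad|m-\mathcal Km|\le C\mathcal N+\nu.\tag{A.4}$$

*Here $\nu=C_1\Lambda(1+b)e^{-a}$ and $C$ is universal.*

*Proof.* Let $M_n=\sum_{k\le n}(\psi(x_k)-z_k)$. For a martingale in a separable Hilbert space, started at zero and with increments bounded by $c$, Pinelis [13, Theorem 3.5] gives

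$$\mathbb P\Big(\max_{k\le n}\|M_k\|\ge s\Big)\le2e^{-s^2/(2nc^2)}.$$

Since $|\dot x_k|\le1$, this applies in the Sobolev space $H^1$ of each unit time interval. Take a union bound over the $O(T^2)$ pairs of unit intervals and dyadic values of $n$. With probability $1-o(1)$, we get $|M_{n(a)}(t)|\le C\Lambda e^a$ on $\Omega$.

Since $z_1=0$,

$$\Psi=\mathcal A[2z_{n(\cdot)+1}]+e^{-2a}M_{n(a)}+O(e^{-2a}).$$

For $k=n(a)+1$, we have $\Psi_k=(e^{2a}/k)\Psi$, and the factor lies in $[1-1/k,1]$. So (A.2) yields

$$\alpha\Psi=\lambda^{-1}\mathcal L\,\mathcal K(\alpha\Psi)+\alpha e^{-2a}M_{n(a)}+O\big(\alpha^{-1/2}\mathcal N+\alpha(1+b)e^{-3a/2}\big).\tag{A.5}$$

This proves Case II, and the third inequality in Case I. The second inequality in Case I follows from the improved error noted after (A.2).

For the first, put $Z=2\mathbb E_ky_k$ with $k=n(a)+1$. By (A.3) and Lemma 1,

$$m=\mathcal AZ+O(\gamma(\beta)\mathcal N+\nu),\qquad|Z|\le f(\mathcal J|m|),\qquad|Z-\mathcal Jm|\le\mathcal J|m|-f(\mathcal J|m|).\tag{A.6}$$

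The last two bounds hold up to $O(be^{-2a})$, an error that $\nu$ absorbs after applying $\mathcal A$. Now use $f(y)\le y$ and add the bound on $|r|$. ∎

## B Location of the front

From now on $C$ and $c$ are universal, and $T$ is large. Put $L=\Lambda^2$. The notation $\tilde O$ hides powers of $\Lambda$ and constants independent of $T$. A quantity is *negligible* if it is $O(T^{-j})$ for every $j$.

Fix $C_1$ at least as large as in Lemma 3. Let $\mathcal E$ be the event that (A.4) holds and that, on $\Omega$,

$$w\le C_1\ \text{ everywhere},\qquad w\le2\ \text{ wherever }\ \xi\ge C_1-\log(1+b).\tag{B.1}$$

Define

$$\kappa(y)=\frac{y\,e^{-y^2/(4T)}}{2\sqrt\pi\,T^{3/2}},\qquad g=\sum_{k\le e^{2T}}\frac{\kappa(\frac12\log k)}{\sqrt k}\,\alpha\Pi\psi(X_k),$$

$$\mathbf e=g/|g|,\qquad\zeta=\xi-\log|g|,\qquad\ell=T^{1/3},\qquad\Delta=T^{7/10}.$$

By the central limit theorem, we may assume $\Lambda^{-1}\le T^{3/4}|g|\le\Lambda$.

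**Proposition B.1.** *There are universal $\gamma_0,C_*>0$ such that, if $\gamma\le\gamma_0$, the following hold on $\mathcal E$ outside an event of probability $o(1)$.*

*(a) $w\le Le^{-\xi}$ on $\Omega$.*

*(b) $e^\zeta m=\zeta(\mathbf e+o(1))$ for $\ell\le\xi\le2\ell$ and $|b-T|\le4\Delta$.*

*(c) $w+\mathcal Kw\le Ce^{-\zeta/2}$ and $e^\zeta\mathcal N\le Ce^{-|\zeta|/4}$ for $|\xi|\le\ell$ and $|b-T|\le2\Delta$.*

*(d) $|e^\zeta m-\zeta\mathbf e|\le C_*$ for $0\le\zeta\le\Lambda$ and $|b-T|\le\Delta$.*

We extend $m,r,w$ by zero outside the quadrant $a,b\ge0$. For functions on $\mathbb R^2$, the integrals defining $\mathcal A$ and $\mathcal J$ run over $[0,\infty)$. Write $\tilde u=e^\xi u$. Then

$$e^\xi\mathcal Ku=\mathcal P\tilde u,\qquad\mathcal PH(a,b):=\mathbb EH(a-E,b-E'),$$

where $E,E'$ are independent standard exponential variables.

### B.1 Barriers

The next lemma uses the classical device of correcting a linear supersolution by a higher power of itself.

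**Lemma 4.** *There are universal $\gamma_0,\epsilon,\eta>0$, with $\eta\le1/10$ and $\eta^2\le\epsilon/4$, such that the following holds on $\mathcal E$ when $\gamma\le\gamma_0$. Let $H>0$ on $\mathbb R^2$, with $\log H$ being $\eta$-Lipschitz in each variable, and put $h=e^{-\xi}H$. Let $\Omega'=\Omega\cap\{b\le b_0\}$ and let $\mathcal R\subset\Omega'$ be closed. Assume that*

- *$w\le h/2$ on $\Omega'\setminus\mathcal R$;*
- *$(1+b)H\ge\Lambda$ on $\mathcal R$;*
- *$e^{-\xi}(\mathcal PH-H)+\nu\le\epsilon h^{3/2}/20$ on $\mathcal R\cap\{h\le4\}$.*

*Then $w\le h$ on $\Omega'$.*

*Proof.* The ratio $h(a-p,b-q)/h(a,b)$ lies between $e^{p-q-\eta(p+q)}$ and $e^{p-q+\eta(p+q)}$. Also

$$\int_0^\infty\!\!\int_0^\infty e^{-2p+\frac32(p-q)}\,dp\,dq=\frac43.$$

We can therefore fix $h_1\ge4$ so that, for all small enough $\eta$,

$$\mathcal K[\min(h,h_1)^{3/2}]\ge\tfrac65h^{3/2}\quad\text{wherever }h\le4.$$

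Set $\epsilon=1/(4\sqrt{h_1})$ and $\hat h=h-\epsilon\min(h,h_1)^{3/2}$, so that $\frac34h\le\hat h\le h$.

Suppose that the set $\Omega'\cap\{w>\hat h\}$ is nonempty. It lies in $\mathcal R$. It contains no point with $\xi<C_1-\log(1+b)$, since there $h\ge e^{-C_1}\Lambda\ge2C_1$. By (B.1), it therefore lies in $\{h\le4\}$.

Take a point of its closure that minimizes $a+b$. At all other points of the rectangle below it, $w\le\hat h$. At the chosen point we thus have $\mathcal N\le Ch^{3/2}$, and

$$\mathcal Kw+\gamma\mathcal N+\nu\le h+\Big(\frac\epsilon{20}-\frac{6\epsilon}5+C\gamma_0\Big)h^{3/2}<\hat h,$$

provided that $C\gamma_0\le\epsilon/10$. The left side and $\hat h$ are continuous. By (A.4), $w<\hat h$ near this point, which is a contradiction. ∎

**Lemma 5.** *On $\mathcal E$, with $\gamma\le\gamma_0$:*

*(i) $\tilde w\le L$ on $\Omega$.*

*(ii) Let $R\ge L$, $2R^2L\le b_0\le2T$, $b_1=b_0-R^2L$ and $2\Lambda/b_0\le\delta\le1$. Suppose that $\tilde w\le\delta R$ on $\Omega\cap\{R\le\xi\le2R,\ b_1\le b\le b_0\}$. Then*

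$$\tilde w\le C\delta\big(1+(\xi-\log\delta)_+\big)\quad\text{on }\Omega\cap\{b=b_0,\ \xi\le R\}.$$

*Proof.* (i) Apply Lemma 4 with $\mathcal R=\Omega$ and $H=L/(1+e^{-\eta b})$. For $b\ge0$ we have $H-\mathcal PH\ge cLe^{-\eta b}\ge e^\xi\nu$.

(ii) Put $y=\xi-\log\delta$. Take $\mathcal R=\Omega\cap\{|\xi|\le R,\ b_1\le b\le b_0\}$ and $H=H_1+H_2+H_3$, where

$$H_1=2\delta e^{b/T}\Big(\frac2\eta+y_+\Big),\qquad H_2=2Le^{\eta(\xi-2R)},$$

$$H_3=2Le^{-(b-b_1)/(10R^2)}\max\Big(1,\,2-\frac{\xi^2}{4R^2}\Big).$$

Each term has the required log-Lipschitz bound, and so does the sum.

Off $\mathcal R$, the bound $w\le h/2$ follows from (i) when $b<b_1$ or $\xi>2R$. It follows from the hypothesis when $R<\xi\le2R$ and $b\ge b_1$, and from $w\le C_1$ when $\xi<-R$. On $\mathcal R$ we have $(1+b)H\ge b_0\delta/2\ge\Lambda$.

It remains to check the third condition. The step $E'-E$ has density $\frac12e^{-|\cdot|}$ and variance $2$. Hence $\mathcal Py_+-y_+=\frac12e^{-|y|}$, and

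$$\mathcal PH_1-H_1\le\delta e^{b/T}e^{-|y|}-\delta/T.$$

After multiplication by $e^{-\xi}$, the first term is at most $\eta^2h^2/16$. This is at most $\epsilon h^{3/2}/20$ where $h\le4$. On $\mathcal R$, both $\mathcal PH_2$ and $e^\xi\nu$ are negligible, so the term $-\delta/T$ absorbs them.

Finally, for $|\xi|\le R$, averaging lowers the maximum in $H_3$ by $1/(2R^2)-O(e^{-R})$. The exponential factor costs at most $2(\mathbb Ee^{E'/(10R^2)}-1)\le1/(4R^2)$. So $\mathcal PH_3\le H_3$ on $\mathcal R$.

Lemma 4 now applies. The claim follows because $H_2$ and $H_3$ are negligible for $b=b_0$ and $\xi\le R$. ∎

### B.2 Proof of Proposition B.1

Part (a) is Lemma 5(i). It gives $e^\xi\mathcal N=\tilde O(e^{-\xi/2})$.

**Step 1: the nonlinear source lives in a narrow strip.** On $\Omega$, write

$$\tilde m=\mathcal P\tilde m+S_0+S,\qquad S_0=e^\xi m(a,0).$$

By (a), $|S_0|\le Le^{-b}$ and $|S|\le3L$. We claim that

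$$|S|=\tilde O((1+b)^{-1/2}),\qquad\iint_{\Omega\cap\{|\xi|\ge L\}}|S|\le T^{-5}.\tag{B.2}$$

For $b_0\ge8L^3$, apply Lemma 5(ii) with $R=\sqrt{b_0/(2L)}$ and $\delta=L/R$. Together with (a), this gives $\tilde w=\tilde O((1+b)^{-1/2})$ for $\xi\le2L$. Since $\mathbb P(E'>L)$ is negligible, the first bound in (B.2) follows for $|\xi|\le L$.

For $\xi\le-L$, the source is negligible because $w\le C_1$. For $\xi,b\ge L$, it is negligible by (A.4). For $b\le L$, the bound $|S|\le3L$ suffices.

For the integral over $\xi\ge L$, equation (A.5) shows that, up to a negligible error,

$$S=\alpha e^{-a-b}\,\Pi\big(M_{n(a)}(t)-M_{n(a)}(0)\big).$$

The $k$-th increment of this martingale is $O(D_k)$, and $D_k$ is predictable. On $\mathcal E$, part (a) gives $D_k\le L^2e^b/\sqrt k$. Delete the increments for which this bound fails. The result is a martingale that agrees with the original one on $\mathcal E$ and has second moment $\tilde O((1+a)e^{2b})$.

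Since $a\ge L$, the expectation $\mathbb E[|S|\mathbf 1_{\mathcal E}]$ is negligible. Markov's inequality proves (B.2) outside an event of probability $o(1)$.

**Step 2: the method of images.** The kernel of $\sum_{j\ge1}\mathcal P^j$ at displacement $(p,q)$ is $e^{-p-q}I_0(2\sqrt{pq})=\Gamma_{p+q}(p-q)$, where

$$\Gamma_s(y)=e^{-s}I_0\big(\sqrt{s^2-y^2}\big)\mathbf 1_{|y|\le s}.$$

This function is even and non-increasing in $|y|$. Moreover,

$$\Gamma_s(y)\le e^{-y^2/(2s)},\qquad|\Gamma_s'(y)|\le C|y|s^{-3/2}\ \ (|y|<s),\qquad\int_0^\infty(\Gamma_s(0)-\Gamma_s(y))\,ds=|y|.\tag{B.3}$$

The first bound uses $I_0(\rho)\le e^\rho$. For the second, $-\Gamma_s'(y)=ye^{-s}I_1(\rho)/\rho$ with $\rho=\sqrt{s^2-y^2}$, and $I_1(\rho)/\rho$ is increasing. The identity follows by letting $p\downarrow1$ in the Laplace transform [7]

$$\int_{|y|}^\infty e^{-ps}I_0\big(\sqrt{s^2-y^2}\big)\,ds=\frac{e^{-|y|\sqrt{p^2-1}}}{\sqrt{p^2-1}}.$$

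Take $P=(a,b)$ with $0\le\zeta\le3\ell$ and $|b-T|\le4\Delta$. Its mirror image in the line $\zeta=0$ is $P^*=(a-\zeta,b+\zeta)$. Primes will denote the coordinates of a source point, and $s=a+b-a'-b'$. Up to a negligible error,

$$\tilde m(P)-\tilde m(P^*)=S(P)-S(P^*)+\iint_\Omega\mathsf k\,(S_0+S),\qquad\mathsf k=\Gamma_s(\zeta'-\zeta)-\Gamma_s(\zeta'+\zeta).$$

By (B.3),

$$\int|\mathsf k|\,ds\le2|\zeta'|,\qquad|\mathsf k|\le C\zeta|\zeta'|s^{-3/2}\quad\text{if }s>\zeta+|\zeta'|.\tag{B.4}$$

In the $S_0$ term, we may restrict to $b'\le L$ and $a'\le\Lambda\sqrt T$ at negligible cost. There $s=2T+O(\Delta)$. The expansion $I_1(\rho)=e^\rho(2\pi\rho)^{-1/2}(1+O(1/\rho))$ gives

$$-\Gamma_s'(y)=\tfrac12\kappa(y)+\tilde O(T^{-13/10})\qquad\text{for }|y|\le2\Lambda\sqrt T.$$

Integrate over $[\zeta'-\zeta,\zeta'+\zeta]$. Using $\kappa'=O(T^{-3/2})$, $\kappa''=O(T^{-2})$ and $\zeta'=a'+O(L)$, we get

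$$\mathsf k=\zeta\big[(\kappa-\kappa')(a')+\tilde O(T^{-13/10})\big].$$

Since $\int_y^\infty e^{-a'}(\kappa-\kappa')(a')\,da'=e^{-y}\kappa(y)$, the $S_0$ term equals $\zeta g+\zeta\tilde O(T^{-4/5})$, up to a negligible error.

In the $S$ term, (B.2) lets us restrict to $|\xi'|\le L$. By (B.2) and (B.4), the part with $s\ge\Delta$ is

$$\zeta\,\tilde O\big(\Delta^{-1/2}T^{-1/2}+T^{-1}\big)=\zeta\,\tilde O(T^{-17/20}).$$

On the remaining part $|b'-b|\le\Delta$, and we use the first bound of (B.4). Altogether,

$$\begin{aligned}|\tilde m(P)-\zeta g|\le{}&\zeta\tilde O(T^{-4/5})+O(T^{-5})+|\tilde m(P^*)|+|S(P)|+|S(P^*)|\\&+\int_{|\xi'|\le L}|\zeta'|\sup_{|b'-b|\le\Delta}|S|\,d\zeta'.\end{aligned}\tag{B.5}$$

**Step 3: proof of (b).** For $\ell\le\xi\le2\ell$, the term $\tilde m(P^*)$ is negligible because $w\le C_1$. The terms containing $S$ are $\tilde O(T^{-1/2})$ by (B.2), whereas $\zeta|g|\ge T^{-5/12}/\Lambda$. This proves (b).

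We also need to bound $r$ in this region. Let $r_j$ be the supremum of $|\tilde r|$ on $\Omega\cap\{\xi,b\ge jL\}$. By (A.4) and (a), $r_0\le L$ and $r_{j+1}\le\theta r_j+\text{negligible}$. Taking $j=\lceil L\rceil$ shows that $\tilde r$ is negligible in the region of (b). Hence $\tilde w\le3|g|\ell$ there.

**Step 4: proof of (c).** Apply Lemma 5(ii) with $R=\ell$ and $\delta=3|g|$, noting that $\ell^2L\le\Delta$. Together with Step 3, it gives

$$w\le C(1+\zeta_+)e^{-\zeta}\qquad\text{for }\xi\le2\ell,\ |b-T|\le3\Delta.$$

In this region we also have $w\le2+|\zeta|$. Indeed, (B.1) gives either $w\le2$, or $\zeta\le-\Lambda/5$ and $w\le C_1$. Thus $w\le Ce^{-\rho\zeta}$ there, for both $\rho=1/2$ and $\rho=5/6$.

For $(a,b)$ as in (c) and all $p,q\ge0$, it follows that

$$w(a-p,b-q)\le Ce^{-\rho\zeta+p-q/4}.$$

For $q\le\ell$ this is the bound just proved. For $q>\ell$ it follows from (a), since $L/|g|\le T$ and $\zeta\ge-\ell$. Integrating gives $\mathcal Kw\le Ce^{-\rho\zeta}$ and $\mathcal N\le Ce^{-3\rho\zeta/2}$. The two values of $\rho$ yield (c).

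**Step 5: proof of (d).** By (c) and (A.4), $|S|\le C|g|e^{-|\zeta|/4}+\text{negligible}$ in the region of (c). Also $|\tilde m(P^*)|\le C|g|$ for $P$ as in (d). Insert these bounds into (B.5) and divide by $|g|$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 4.1 and Corollary 4.2

Use Case I, with $\beta_0$ so small that $\gamma\le\min(\gamma_0,1/e)$. Condition (B.1) is automatic, so $\mathbb P(\mathcal E)\to1$. Take $T=\frac12\log n$. Then $g=(\pi\log^3n)^{-1/4}G_n$ and $\mathbf e=\mathbf e_n$. On the line $a=T$, we have $m=\bar x_n(t)$ and $\zeta=2\lambda(t_n-t)$.

**Part (i).** For $\zeta\le\Lambda$, the first bound is Proposition B.1(d). For $\zeta>\Lambda$, parts (a) and (c) give $\bar x_n=o(1)$.

The average displacement of the first $n$ tokens is at most $\frac Cn\sum_{k\le n}D_k\le C\mathcal Kw$. Since $W_1(\mu_n(0),\sigma)\to0$ in probability, the second bound also follows from (a) and (c).

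**Part (ii).** Regard $U=U(\zeta)$ as a function on $\mathbb R^2$. By (A.1), $Y=\mathcal JU$ and $U=\mathcal Af(Y)$. Put $u=|m|$, $v=\langle m,\mathbf e\rangle$ and

$$\Theta=\max(u-U,\ U-v,\ u-v)\in[0,2].$$

At each point, $f(\mathcal Ju)-f(Y)=\vartheta\,\mathcal J(u-U)$ for some $\vartheta\in[0,1]$. Extend $Z$ by zero outside the quadrant. Up to the errors noted there, (A.6) gives

$$\begin{aligned}|Z|-f(Y)&\le\vartheta\,\mathcal J(u-U),\\ f(Y)-\langle Z,\mathbf e\rangle&\le(1-\vartheta)\,\mathcal J(u-v)+\vartheta\,\mathcal J(U-v),\\ |Z|-\langle Z,\mathbf e\rangle&\le\mathcal J(u-v).\end{aligned}$$

Each right side is at most $\mathcal J\Theta$. Applying $\mathcal A$, we obtain $\Theta\le\mathcal K\Theta+C(\gamma\mathcal N+\nu)$. By Proposition B.1(c), the function $\Phi=e^\zeta\Theta$ therefore satisfies

$$\Phi\le\mathcal P\Phi+C\gamma e^{-|\zeta|/4}+\text{negligible}\qquad\text{for }|\xi|\le\ell,\ |b-T|\le2\Delta.\tag{C.1}$$

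We have $\Phi\le2e^\zeta$ everywhere, and $\Phi=O(T+|\zeta|)$ on $(-\infty,2T]^2$ by (a). By (b) and Lemma 2, $\Phi=o(\ell)$ in the region of (b).

Fix $M\ge1$. Run the random walk with steps $(-E,-E')$ from a point with $a=T$ and bounded $\zeta_0>-M$. Stop it at the first step $\tau$ at which $\zeta\le-M$, or $\xi\ge\ell$, or $b<T-2\Delta$, or $\ell^2L$ steps have elapsed.

The coordinate $\zeta_j$ is a symmetric walk with exponential overshoots. It leaves an interval of length $2\ell$ within $\lceil\ell^2\rceil$ steps with probability at least $c$. Also $\ell^2L=o(\Delta)$. So the last two stopping events, and an overshoot beyond $\xi=2\ell$, contribute negligibly to $\mathbb E\Phi_\tau$.

We have $\mathbb E(\zeta_\tau)_-\le M+1$. Optional stopping then gives $\mathbb P(\xi_\tau\ge\ell)\le(\zeta_0+M+1)/\ell$. Hence

$$\mathbb E\Phi_\tau\le2e^{-M}+o(1).$$

To sum the source in (C.1), let $\varphi''=-e^{-|\zeta|/4}$ with $\varphi(+\infty)=0$. Then $-C(1+\zeta_-)\le\varphi\le0$. The form of the step density gives $\mathcal P\varphi-\varphi=\mathcal P\varphi''\le-ce^{-|\zeta|/4}$. Therefore

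$$\mathbb E\sum_{j<\tau}e^{-|\zeta_j|/4}\le C\big(\varphi(\zeta_0)-\mathbb E\varphi(\zeta_\tau)\big)\le CM.$$

Iterating (C.1) along the walk gives $\Phi\le2e^{-M}+C\gamma M+o(1)$ at the starting point. The same bound is trivial when $\zeta_0\le-M$. Choose $M=\log(1/\gamma)$, or let $M\to\infty$ if $\gamma=0$. Then $\Phi\le C\sqrt\gamma+o(1)$.

Finally, $|u-U|\le\Theta$, so

$$|m-U\mathbf e|^2=(u-U)^2+2U(u-v)\le4\Theta.$$

This proves (ii) with $\omega=C\sqrt\gamma$. ∎

**Proof of Corollary 4.2.** By Theorem 4.1(i), a small level $\varepsilon$ is first reached when $(\zeta+O(1))e^{-\zeta}=\varepsilon+o(1)$ with $\zeta$ large. Thus $\zeta=\log(\frac1\varepsilon\log\frac1\varepsilon)+o(1)$ in the stated order of limits. The direction at that time is $\mathbf e_n+O(1/\zeta)+o(1)$. This proves the first claim.

Uniformity of $\mathbf e_n$ follows from rotation invariance. The tokens with $\log k\le\delta\sqrt{\log n}$ contribute $O(\delta^3)+o(1)$ to $\mathbb E|G_n|^2$, which gives the asymptotic independence. For a fixed separation there are finitely many Rényi centers, so their largest index is almost surely finite. The correlation follows by comparing sums with $\int_0^\infty x^2e^{-sx^2}dx=\frac{\sqrt\pi}4s^{-3/2}$.

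The third claim follows from Theorem 4.1(ii), the limit $U(-\infty)=1$, and the identity $\frac1n\sum_{k\le n}|x_k-\mathbf e_n|^2=2-2\langle\bar x_n,\mathbf e_n\rangle$. ∎

### C.2 Proof of Theorem 5.1

In this proof, constants other than $C_*$ and $\gamma_0$ may depend on $\beta$ and $d$.

**Part (i).** Let $\Psi=\frac1n\sum_k\psi(x_k)$ and

$$\delta=|\Psi(0)|+\Big\|\frac1n\sum_kB(X_k)-\mathcal L\Big\|.$$

A second-moment bound in the Hilbert–Schmidt norm gives $\delta=O_{\mathbb P}(n^{-1/2})$. Under full attention,

$$\dot x_k=\frac{D\psi(x_k)^*\Psi}{1+\beta\langle\psi(x_k),\Psi\rangle}.$$

Every token therefore moves by at most $C\int_0^t|\Psi|$, and

$$|\dot\Psi|\le\Big(\lambda+C\delta+C|\Psi|+C\int_0^t|\Psi|\Big)|\Psi|.$$

As long as $|\Psi|\le2\delta e^{\lambda t}$, the last three terms in the bracket have time integral at most $C\delta e^{\lambda t}$. By Grönwall's inequality, this bound on $|\Psi|$ persists until $\delta e^{\lambda t}$ reaches a small constant. Until then,

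$$W_1(\mu_n(t),\sigma)\le W_1(\mu_n(0),\sigma)+C\delta e^{\lambda t},$$

which proves (i).

**Part (ii).** Use Case II, with $\alpha$ so large that $\gamma\le\gamma_0$. Since $\psi$ is Lipschitz, we can choose $\varepsilon$ so that $W_1(\mu_{n(a)}(t),\sigma)<\varepsilon$ implies

$$w(a,b)<\min\big(2,\,C_*e^{-2C_*}\big).\tag{C.2}$$

Let $\mathcal F$ be the event that $W_1(\mu_n(t),\sigma)<\varepsilon$ for all $n\ge n_0$ and all $t\le(\log n+2\log\log n)/(4\lambda)$. It suffices to show that $\mathbb P(\mathcal F)=0$ for each $n_0$.

Take $C_1$ large, depending on $n_0$. Then $\xi\ge C_1-\log(1+b)$ implies both $n(a)\ge n_0$ and $b\le\frac12\log n(a)+\log\log n(a)$. On $\mathcal F$, inequality (C.2) therefore holds throughout this region, and so (B.1) holds.

Proposition B.1 now applies on $\mathcal F$, outside an event of probability $o(1)$. At the point with $a=T$ and $\zeta=2C_*$, part (d) gives $|m|\ge C_*e^{-2C_*}$. This point has $\xi=-\frac34\Lambda+O(\log\Lambda)\ge C_1-\log(1+b)$, which contradicts (C.2). Letting $T\to\infty$ gives $\mathbb P(\mathcal F)=0$. ∎
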